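# Smoothed Complexity of Covering Edges by K Vertices

Claude

*Autonomous unpublished manuscript*

We study the problem of choosing $K$ vertices of an $n$-vertex graph so as to cover as many edges as possible. The graph is chosen by an adversary, after which the status of each pair of vertices is reversed independently with probability $p$, $0<p\le 1/2$. Put $D=\min\{K,K^2/(np)\}$. We give an algorithm that is always exact and that, with probability $1-O(1/n)$, takes time $\exp(O((1+D)\ln^6 n))$. If $K=o(\sqrt{np/\ln n})$, the greedy algorithm is already optimal with probability tending to one. In the other direction, let $p\le1/4$, $np=\Theta(n^\beta)$ and $K=\lfloor n^\alpha\rfloor$, where $0<\beta/2<\alpha<1$. Under the randomized exponential time hypothesis, the exponent of our running time is then best possible up to a power of $\ln n$.

Cornuejols, Nemhauser and Wolsey [7] examined the location problem of maximizing $z(S)=\sum_i\max_{j\in S}c_{ij}$ over sets of $K$ columns of a non-negative matrix. When the matrix is the edge-vertex incidence matrix of a graph $G$ on a set $V$ of $n$ vertices, $z(S)$ counts the edges with an end in $S$, and the problem becomes

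$$Z=\max\{z(S): S\subseteq V,\ |S|=K\}.\tag{1}$$

They proved two contrasting facts about (1). If $K\le n^\alpha$ with $\alpha<1/6$, the greedy and interchange algorithms solve it on almost all graphs. Yet for every $\alpha>0$ it is NP-hard with $K\le n^\alpha$. We ask how much randomness must be added to an arbitrary graph to make the problem easy, and how hard the problem remains when less is added.

For a graph $H$ and $0<p\le1/2$, obtain $H_p$ by changing each edge to a non-edge, and each non-edge to an edge, independently with probability $p$. More generally, call a random graph *$p$-smoothed* if its edges are independent and all edge probabilities lie in $[p,1-p]$. The model of [7] is $p=1/2$, and the worst case is the limit $p\to0$. Throughout, $n\ge3$, $1\le K<n$, and

$$L=\ln n,\qquad D=\min\{K,\ K^2/(np)\}.\tag{2}$$

We prove three results. Section 1 shows that the greedy and interchange algorithms solve (1) on every $p$-smoothed graph, except with probability $O(K\sqrt{L/(np)})$. Section 2 gives an exact algorithm for all $K$ whose running time is $\exp(O((1+D)L^6))$ with high probability. Section 3 shows that, for $p\le1/4$ and $K\le n/100$, solving (1) on the graphs $H_p$ is as hard as closely approximating a maximum cut in an arbitrary graph whose number of edges is a small multiple of $D$.

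For example, let $p\le 1/4$ be constant and $K=\lfloor n^\alpha\rfloor$. The greedy algorithm suffices when $\alpha<1/2$. When $1/2<\alpha<1$, the time needed is $\exp(n^{2\alpha-1+o(1)})$, assuming the randomized exponential time hypothesis.

The quantity $D$ has a simple origin. The perturbation moves each degree by about $\sqrt{np}$, while the other chosen vertices change the contribution of a vertex by at most $K$. Estimating the second effect to within the first takes a sample of about $(K/\sqrt{np})^2$ chosen vertices.

Smoothed analysis is due to Spielman and Teng [17]. Anastos, Kwan and Moore [1] use the model $H_p$ to extend an "almost all graphs" theorem on isomorphism testing. Beier and Vöcking [4] relate smoothed polynomial time to pseudopolynomial time for problems with continuously perturbed linear objectives, but their theory does not say how large a perturbation a hard problem can withstand. Work on exchange algorithms under perturbation, such as [6], bounds the time to reach a local optimum, and [3] studies greedy coverage on random instances. In the worst case (1) is W[1]-hard [10], although it can be approximated within $1-\varepsilon$ in time $(1/\varepsilon)^{O(K)}n^{O(1)}$ [15]. We know of no earlier analysis of the exact solution of (1) on perturbed graphs.

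The results are asymptotic, and we have not tried to optimize constants or powers of $L$. The lower bound rests on a complexity hypothesis and says nothing about $p=1/2$. Within these limits, the easy behavior found in [7] does not require a typical graph. For fixed $K$, it appears in any graph once the number of random changes per vertex is large compared with $\ln n$.

## 1. MARGINS AND THE GREEDY ALGORITHM

For $S\subseteq V$ and $v\in V$, let $f_S(v)$ be the number of neighbors of $v$ outside $S$. The *greedy algorithm* starts with $R=\emptyset$ and repeatedly adds a vertex $v\notin R$ that maximizes $f_R(v)$. The *interchange algorithm* starts from any $K$-set and exchanges a member for a nonmember as long as this increases $z$.

For a $K$-set $S$ put $\theta_S=\max_{u\notin S}f_S(u)$. The *margin* of $v\in S$ is $f_S(v)-\theta_S$, and $M_S(x)$ is the number of members of $S$ with margin at most $x$. For an integer $w\ge0$, call $S$ *$w$-stable* if all its margins are at least $-w$. *Stable* means $0$-stable. If $v\in S$ and $u\notin S$, then

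$$z(S-v+u)-z(S)\ge f_S(u)-f_S(v).\tag{3}$$

Hence every optimal set is stable, as is every set at which the interchange algorithm stops.

We will show that stable sets have few members of small margin. This is a relative, for many variables at once, of the winner-gap estimates of [4]. We use the inequalities of Hoeffding, Chernoff and Bernstein. The last bounds each tail at distance $x$ from the mean, for a sum of independent zero-one variables with variance at most $\tau^2$, by $\exp(-x^2/(2\tau^2+2x/3))$.

LEMMA 1. *Let $X$ be a sum of independent zero-one variables with mean $\mu$ and variance $\sigma^2>0$. Let $a\ge1$, and let $j\le\mu+a\sigma$ be an integer with $\Pr[X\ge j]>0$. Then for all $x\ge0$,*

$$\Pr[X\le j+x\mid X\ge j]\le 25a(x+1)/\sigma .$$

*Proof.* We may assume $\sigma\ge25a$ and $x\le\sigma$. Put $\lambda=2(a+3)/\sigma<1$, and define $X'$ by $\Pr[X'=i]\propto e^{\lambda i}\Pr[X=i]$. This is again a sum of independent zero-one variables. A summand of mean $q$ becomes one of mean

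$$\frac{qe^\lambda}{1-q+qe^\lambda}\ \ge\ q+q(1-q)(1-e^{-\lambda})\ \ge\ q+q(1-q)\lambda/2 .$$

Thus $X'$ has mean at least $\mu+(a+3)\sigma$. A sum of independent zero-one variables is unimodal, with its modes within one of its mean [8]. So $\Pr[X'=i]$ is nondecreasing for $i\le\mu+(a+2)\sigma$.

For integers $i\in[j,j+x]$ and $0\le k\le1/\lambda$, it follows that $\Pr[X=i+k]\ge e^{-1}\Pr[X=i]$. Summing over $k$ gives $\Pr[X=i]\le e\lambda\Pr[X\ge j]$. There are at most $x+1$ values of $i$, and $e\lambda\le25a/\sigma$. ∎

In Sections 1 and 2, $G$ is $p$-smoothed and

$$r=300K\sqrt{L/(np)} .$$

Lemmas 2–6 assume that

$$K\le np\quad\text{and}\quad np\ge4L.\tag{4}$$

The theorems will not need this assumption. Under (4) we have $K\le n/2$, $D=K^2/(np)$ and $r=300\sqrt{DL}$.

Given a $K$-set $S$ and $v\in S$, let $\mu_v$ and $\sigma_v^2$ be the mean and variance of $f_S(v)$. They depend on $S$, and $\sigma_v^2\ge(n-K)p(1-p)\ge np/4$. For a given $w$, call $v$ *exceptional* if

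$$\theta_S-w>\mu_v+6\sigma_v\sqrt L ,$$

and *ordinary* otherwise. Call $S$ *$w$-regular* if it is $w$-stable and has fewer than $3D$ exceptional members.

LEMMA 2. *With probability at least $1-2/n$, for all $w$ every $w$-stable set is $w$-regular.*

*Proof.* The degree $d_v$ has variance $\tau_v^2\ge np/4\ge L$. By Bernstein's inequality, with probability at least $1-1/n$ every vertex satisfies $d_v\le \mathbb E d_v+\tau_v\sqrt{8L}$. For $v\in S$ we have $\tau_v^2\le\sigma_v^2+K/4\le2\sigma_v^2$, so this gives $d_v\le\mathbb Ed_v+4\sigma_v\sqrt L$.

An exceptional member $v$ of a $w$-stable set has $f_S(v)>\mu_v+6\sigma_v\sqrt L$. Its number of neighbors inside $S$ is therefore below its mean by more than $2\sigma_v\sqrt L\ge\sqrt{npL}$.

Let $k=\lceil3D\rceil$, and fix $S$ and a $k$-subset $T$ of $S$. The sum over $v\in T$ of the number of neighbors of $v$ in $S$ is a linear form in independent edge indicators. The squares of its coefficients total $4\binom k2+k(K-k)\le2kK$. By Hoeffding's inequality, it falls below its mean by $k\sqrt{npL}$ with probability at most $\exp(-knpL/K)\le n^{-3K}$. There are at most $n^{2K}$ pairs $(S,T)$, so with probability at least $1-1/n$ this happens for none of them. ∎

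LEMMA 3. *Fix $S$, $w$, and real numbers $x\ge0$ and $k>0$. Given that $S$ is $w$-regular, the probability that at least $k$ ordinary members have margin at most $x$ is at most $(er(x+w+1)/k)^k$.*

*Proof.* Condition on all pairs other than those joining $S$ to $V-S$. This fixes $\theta_S$ and the exceptional members. What remains of regularity is that $f_S(v)\ge\theta_S-w$ for each $v\in S$. These variables depend on disjoint sets of pairs, so they stay independent under the conditioning.

Apply Lemma 1 with $a=6\sqrt L$ and $j=\theta_S-w$. An ordinary member has margin at most $x$ with conditional probability at most $r(x+w+1)/K$. The number of such members is thus a sum of independent indicators with mean at most $\nu=r(x+w+1)$. Chernoff's bound $(e\nu/k)^k$ completes the proof. ∎

Lemma 3 concerns one fixed set, and there are too many sets for a direct union bound. However, sets with large margins can be found by an algorithm, so there are few of them. Lemma 3 then limits the expected number of the other regular sets as well.

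THEOREM 1. *With probability at least $1-50r$, a $p$-smoothed graph has exactly one stable set, and the greedy algorithm returns it however ties are broken. This set is the unique optimal solution of* (1)*, and the interchange algorithm reaches it from every start.*

*Proof.* We may assume $r<1/50$. Then (4) holds and $3D<1$, so a $0$-regular set has no exceptional members.

Call $S$ *separated* if $M_S(2t)<t$ for $t=1,\dots,K$. Suppose $S$ is separated and the greedy algorithm has chosen $R\subset S$, with $t=K-|R|\ge1$. Some $v\in S-R$ has margin greater than $2t$, so $f_R(v)\ge f_S(v)>\theta_S+2t$. Every $u\notin S$ has $f_R(u)\le f_S(u)+t\le\theta_S+t$. The next vertex chosen is therefore in $S$. Hence every run of the greedy algorithm returns $S$, and a graph has at most one separated set.

By Lemma 3, given that $S$ is $0$-regular, it fails to be separated with probability at most $\sum_{t\ge1}(3er)^t\le10r\le1/5$. Consequently

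$$\sum_S\Pr[S\text{ is $0$-regular and not separated}]\le13r\sum_S\Pr[S\text{ is separated}]\le13r .$$

By Lemma 2, all stable sets are separated with probability at least $1-13r-2/n\ge1-50r$. Since an optimal set is stable, the theorem follows. ∎

Taking $p=1/2$, we see that both algorithms solve (1) on almost all graphs whenever $K=o(\sqrt{n/\ln n})$.

## 2. EXACT SOLUTION FOR ALL VALUES OF K

For larger $K$, the gain $f_R$ is too crude an estimate of $f_S$. We improve it by guessing a sample of $S-R$. Guessing a sample and testing it by a linear program is the method of Arora, Karger and Karpinski [2] for approximating dense problems. Fixing the clear variables and recursing on the rest also appears in Karpinski and Schudy [13]. Here the margins will make the process exact.

Let $t=K-|R|\ge1$ and let $U=(u_1,\dots,u_s)\in V^s$. Define

$$g_{R,U}(v)=f_R(v)-\frac ts\,\bigl|\{i:u_i\text{ is adjacent to }v\}\bigr|,\qquad v\in V.$$

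Let $R\oplus U$ consist of $R$ and the $\lceil t/2\rceil$ vertices outside $R$ with the largest values of $g_{R,U}$, with ties broken by index.

The tree $\mathcal T_s$ has root $\emptyset$. A node $R$ with $K-|R|>s$ has a child $R\oplus U$ for each $U\in V^s$, and the other nodes are leaves. Its depth is at most $\log_2K$, so it has at most $n^{3sL}$ nodes.

LEMMA 4. *Let $S$ be a $K$-set containing $R$, and let $s\ge L/\varepsilon^2$. Some $U\in V^s$ satisfies $|g_{R,U}(v)-f_S(v)|\le\varepsilon t$ for all $v\in V$.*

*Proof.* Draw the $u_i$ independently and uniformly from $S-R$. Then $g_{R,U}(v)$ has mean $f_S(v)$. By Hoeffding's inequality, the bound fails for some $v$ with probability at most $2n\exp(-2s\varepsilon^2)<1$. ∎

We next count regular sets by their short descriptions, in the manner of Kleitman and Winston [14]. Put

$$\rho=\max\{1,r\},\qquad \varepsilon_0=1/(100\rho),\qquad s_0=\lceil L/\varepsilon_0^2\rceil .$$

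LEMMA 5. *The expected number of $w$-regular sets is at most $2n^{4s_0L+100\rho w}$.*

*Proof.* Let $t_0=s_0+w/\varepsilon_0$. Call $S$ *spread* if $M_S(2\varepsilon_0t)\le t/2$ for every integer $t>t_0$.

For such $t$ we have $3D\le t/4$ and $w+1\le\varepsilon_0t$. If a $w$-regular set violates the condition at $t$, then at least $t/4$ of its ordinary members have margin at most $2\varepsilon_0t$. By Lemma 3 this has conditional probability at most $(12er\varepsilon_0)^{t/4}\le e^{-t/4}$. The sum over $t>t_0$ is less than $1/2$. So the expected number of $w$-regular sets is at most twice the expected number of spread sets.

Now let $S$ be spread, and let $R\subset S$ be a node of $\mathcal T_{s_0}$ with $t=K-|R|>t_0$. Choose $U$ by Lemma 4 with $\varepsilon=\varepsilon_0$. At least $\lceil t/2\rceil$ members of $S-R$ have margin greater than $2\varepsilon_0t$, so their estimates exceed $\theta_S+\varepsilon_0t$. No vertex outside $S$ has so large an estimate. Thus $R\oplus U\subseteq S$.

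Starting from the root, we reach a node $R\subseteq S$ with $K-|R|\le t_0$. Every graph therefore has at most $n^{3s_0L+t_0}\le n^{4s_0L+100\rho w}$ spread sets. ∎

COROLLARY 1. *With probability at least $1-3/n$, a $p$-smoothed graph has at most $\exp(O((1+D)L^4))$ sets at which the interchange algorithm can stop.*

*Proof.* Under (4), use Lemma 2, Lemma 5 with $w=0$, and Markov's inequality. If (4) fails, then $K=D$ or $K<4L$, and the bound $n^K$ suffices. ∎

The count in Lemma 5 is small enough to permit a union bound over all nearly stable sets.

LEMMA 6. *With probability at least $1-4/n$, for every integer $0\le w<n$, every $w$-stable set $S$ satisfies*

$$M_S(w)\le5s_0L^2+100\rho Lw.\tag{5}$$

*Proof.* Fix $w$ and put $k=(4s_0L+100\rho w)L+2L$. Then $k\ge e^2r(2w+1)$, so Lemma 3 with $x=w$ gives a probability of at most $e^{-k}$. By Lemma 5, the expected number of $w$-regular sets having at least $k$ ordinary members of margin at most $w$ is at most $2n^{-2}$. Sum over $w$, apply Lemma 2, and note that $2L+3D\le s_0$. ∎

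We can now describe the algorithm. If (4) fails, it examines all $K$-sets. Otherwise it sets

$$\varepsilon=1/\lceil3200\rho L\rceil,\qquad s=\lceil20L/\varepsilon^2\rceil$$

and visits nodes of $\mathcal T_s$, beginning with the root. At a leaf $R$ it examines every $K$-set containing $R$.

At any other node $R$, with $t=K-|R|$, it treats each $U\in V^s$ as follows. Write $g=g_{R,U}$ and $\delta=\varepsilon t$, and let $\gamma$ be the $(t+1)$st largest value of $g$ on $V-R$. Put

$$I=\{v\in V-R:g(v)>\gamma+2\delta\},\qquad J=\{v\in V:g(v)<\gamma-2\delta\},$$

and test the feasibility of the linear system

$$\begin{aligned}
&\textstyle\sum_{v\in V}y_v=K,\qquad 0\le y_v\le1\quad(v\in V),\\
&y_v=1\quad(v\in R\cup I),\qquad y_v=0\quad(v\in J),\\
&\textstyle\bigl|\sum_{u\text{ adjacent to }v}(1-y_u)-g(v)\bigr|\le\delta\quad(v\in V).
\end{aligned}\tag{6}$$

(a) If (6) is infeasible, discard $U$.

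(b) If (6) is feasible and $|I|\ge t/2$, visit $R\oplus U$.

(c) If (6) is feasible and $|I|<t/2$, abandon the tree and examine all $K$-sets.

The output is the best set examined.

THEOREM 2. *Given a graph, $K$ and $p$, this algorithm always returns an optimal solution of* (1)*. On a $p$-smoothed graph it takes time $\exp(O((1+D)L^6))$ with probability at least $1-4/n$.*

*Proof.* If (4) fails, then $K=D$ or $K<4L$, and exhaustive search meets the bound. So assume (4).

*Correctness.* We may suppose that (c) never occurs. Let $S$ be stable, let $R\subset S$ be a visited node that is not a leaf, and choose $U$ by Lemma 4.

One of the $t+1$ vertices outside $R$ with the largest estimates lies outside $S$, so $\theta_S\ge\gamma-\delta$. The $t$ members of $S-R$ and a vertex attaining $\theta_S$ all have estimates at least $\theta_S-\delta$, so $\theta_S\le\gamma+\delta$. It follows that $f_S>\theta_S$ on $I$ and $f_S<\theta_S$ on $J$. Hence $I\subseteq S$ and $J\cap S=\emptyset$.

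The characteristic vector of $S$ therefore satisfies (6). Case (b) applies, and $R\oplus U\subseteq R\cup I\subseteq S$. By induction $S$ contains a visited leaf. So every stable set is examined, and in particular every optimal set is.

*Running time.* We show that (c) cannot occur when the conclusion of Lemma 6 holds. Suppose it does occur, and let $y$ satisfy (6).

Form a random set $Q'$ by including each $v$ independently with probability $y_v$. Since $\sum_{v\notin R}y_v=t$, each of the $n+1$ quantities $|Q'|$ and $f_{Q'}(v)$ has variance at most $t$. By Bernstein's inequality, each differs from its mean by more than $\delta/2$ with probability at most $2\exp(-\varepsilon^2t/10)\le2n^{-2}$. Choose an outcome in which none does. Adding or deleting at most $\delta/2$ vertices with fractional $y_v$ gives a $K$-set $Q$ with

$$R\cup I\subseteq Q,\qquad Q\cap J=\emptyset,\qquad |f_Q(v)-g(v)|\le2\delta\quad(v\in V).$$

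Members of $Q$ have $f_Q\ge\gamma-4\delta$, and nonmembers have $f_Q\le\gamma+4\delta$. So $Q$ is $w$-stable for $w=\lfloor8\delta\rfloor<n$.

Some vertex outside $Q$ has estimate at least $\gamma$, whence $\theta_Q\ge\gamma-2\delta$. The set $Q-R-I$ has more than $t/2$ members. Each has $f_Q\le\gamma+4\delta$, and hence margin at most $6\delta$. Margins are integers, so $M_Q(w)>t/2$. But (5) gives

$$M_Q(w)\le5s_0L^2+800\rho L\varepsilon t\le s/4+t/4<t/2,$$

a contradiction.

Without case (c), the algorithm visits at most $n^{3sL}$ nodes and spends time $n^{s+O(1)}$ at each. Since $s=O((1+DL)L^3)$, the bound follows. ∎

## 3. HARD INSTANCES THAT SURVIVE PERTURBATION

Say that an algorithm *solves the smoothed problem in time $T$* for given $n,K,p$ if, for every $n$-vertex graph $H$, it finds the value $Z$ of $H_p$ within $T$ steps with probability at least $2/3$. The algorithm may be randomized and may err otherwise. We take $p$ to be a rational number with $n^{O(1)}$ digits.

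To protect an instance from the noise, we replace each variable by a block of vertices. This must be done with a dense instance, since a sparse one would waste most pairs of blocks. Jain, Koehler and Risteski [12] discuss the trade-off between time and accuracy for dense instances. We obtain ours from a random embedding of Euclidean space in $\ell_1$, a device used for hardness of matrix norms by Bhattiprolu et al. [5].

THEOREM 3. *For every $0<\eta\le1$ there is a $c>0$ with the following property. Let $p\le1/4$ and $K\le n/100$, and suppose the smoothed problem can be solved in time $T$. Then the size of a maximum cut in any loopless multigraph with $m\le cD$ edges can be estimated within $\eta m$, with probability at least $0.65$, in time $T+n^{O(1)}$.*

*Proof.* Let $\Gamma$ be the multigraph, with isolated vertices removed. Let $b_j$ be the degree of its vertex $j$, and let $k^*\in[m/2,m]$ be the size of a maximum cut. Put $\zeta=\eta/10$ and $\ell=\lceil20/\zeta^2\rceil m$.

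We may assume that $m$ exceeds a constant depending on $\eta$, and that $K\ge C_1L$ for a large absolute constant $C_1$. Otherwise, since $m\le K$, all the cuts, of which there are at most $4^m$, can be examined in time $n^{O(1)}$.

*Step 1 (a dense bilinear form).* Orient the edges of $\Gamma$, and draw independent uniform signs $\xi_{ie}$ for $1\le i\le\ell$ and each edge $e$. Define a matrix $B$ by

$$(Bx)_i=\sum_{e=(j,j')}\xi_{ie}\,(x_j-x_{j'})/2 .$$

Then $|B_{ij}|\le b_j/2$. Let $\Phi$ be the maximum of $y^{\mathsf T}Bx$ over vectors $x,y$ with entries in $[-1,1]$. It is attained at sign vectors, and it equals the maximum of $\|Bx\|_1$ over sign vectors $x$.

Let $\psi(k)$ be the expected absolute value of a sum of $k$ independent uniform signs. This function is nondecreasing and asymptotic to $\sqrt{2k/\pi}$. If a sign vector $x$ cuts $k$ edges, then $\|Bx\|_1$ has mean $\ell\psi(k)$.

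Changing one of the $\ell m$ signs changes $\|Bx\|_1$ by at most $2$. By the bounded differences inequality, a deviation of more than $\zeta\ell\sqrt m$ has probability at most $2e^{-\zeta^2\ell/2}\le2e^{-10m}$. There are at most $4^m$ sign vectors, and $m$ is large. So with probability at least $0.999$,

$$\bigl|\Phi/\ell-\sqrt{2k^*/\pi}\bigr|\le2\zeta\sqrt m.\tag{7}$$

*Step 2 (the graph).* Let $q=\lfloor K/(2m+\ell)\rfloor$. If $c$ is small, then $K\ge2m+\ell$, and so $q\ge K/(4\ell)$.

Fix $W\subset V$ with $|W|=2K$. Inside $W$ choose disjoint blocks: $X_j^{+1}$ and $X_j^{-1}$ of size $qb_j$ for each vertex $j$ of $\Gamma$, and $Y_i^{+1}$ and $Y_i^{-1}$ of size $q$ for each $i\le\ell$. Given $B$, let $G$ have independent edges with probabilities

$$p_{uv}=\begin{cases}\dfrac12-\dfrac{aa'B_{ij}}{2b_j}&\text{if }u\in Y_i^{a}\text{ and }v\in X_j^{a'},\\[2mm] 1/2&\text{for the other pairs inside }W,\\ 2p+10K/n&\text{for pairs joining }W\text{ to }V-W,\\ p&\text{for pairs inside }V-W.\end{cases}$$

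All of these lie in $[p,1-p]$. Draw $H$ with independent edges of probabilities $(p_{uv}-p)/(1-2p)$. Then $H_p$ has the distribution of $G$. The assumed algorithm therefore finds the value $Z$ of $G$ with probability at least $2/3$.

*Step 3 (optimal sets lie in $W$).* A vertex of $W$ has on average at least $0.98(2np+10K)$ neighbors outside $W$. A vertex outside $W$ has expected degree at most $np+2K$. Since $K\ge C_1L$, Chernoff's bounds show that with probability at least $0.999$ all the former numbers are at least $1.7np+8K$ and all the latter degrees are at most $1.5np+3K$.

On this event, suppose a $K$-set $S$ contains a vertex $u\notin W$. Any $v\in W-S$ has $f_S(v)\ge1.7np+7K>f_S(u)$. So $S$ is not stable, and hence not optimal.

*Step 4 (reading off $\Phi$).* For a $K$-set $S\subset W$ put

$$x_j=\frac{|S\cap X_j^{+1}|-|S\cap X_j^{-1}|}{qb_j},\qquad y_i=\frac{|S\cap Y_i^{+1}|-|S\cap Y_i^{-1}|}{q}.$$

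Opposite blocks have equal sizes, so all vertices of $W$ have the same expected degree $\bar d$. It does not depend on $B$, and $\bar d\le2np+11K$. Now $z(S)$ is the sum of the degrees in $S$ minus the number of edges inside $S$. Therefore

$$\mathbb E\,z(S)=z_0+\frac{q^2}{2}\,y^{\mathsf T}Bx,\qquad z_0=K\bar d-\frac12\binom K2 .$$

Every pair of sign vectors $x,y$ arises from some $K$-set: take one block from each pair, and half of the vertices of $W$ that lie in no block. Thus the maximum of $\mathbb E\,z(S)$ over $K$-subsets of $W$ is $z_0+q^2\Phi/2$.

Each $z(S)$ is a sum of independent zero-one variables with variance at most $K\bar d\le13K^3/D$. By Bernstein's inequality, it differs from its mean by more than $30K^2/\sqrt D$ with probability at most $2e^{-16K}$. There are at most $4^K$ sets $S\subset W$, so with probability at least $0.999$ no such deviation occurs. Together with Step 3, this gives

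$$\left|\frac{2(Z-z_0)}{q^2\ell}-\frac{\Phi}{\ell}\right|\le\frac{60K^2}{q^2\ell\sqrt D}\le\frac{960\,\ell}{\sqrt D}\le\zeta\sqrt m.\tag{8}$$

The last inequality holds for small $c$, because $m\le cD$ and $\ell/m$ depends only on $\eta$.

By (7) and (8), the number $F=2(Z-z_0)/(q^2\ell)$ is within $3\zeta\sqrt m$ of $\sqrt{2k^*/\pi}$. Hence $\pi F^2/2$ is within $10\zeta m=\eta m$ of $k^*$. Allowing an error probability of $0.001$ for sampling with fair coins, the procedure fails with probability at most $1/3+0.004<0.35$. ∎

To apply Theorem 3 we use a known fact, which follows from the nearly linear PCP theorem of Dinur [9] and the linear-size reductions of Papadimitriou and Yannakakis [16]. There are constants $\eta>0$ and $C_0$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to multigraphs with $m=O(N\ln^{C_0}N)$ edges, such that an estimate of the maximum cut within $\eta m$ decides satisfiability.

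The *randomized exponential time hypothesis* asserts that bounded-error algorithms for 3-satisfiability need time exponential in the number of variables. By [11], it also excludes time $e^{o(N)}$.

COROLLARY 2. *Fix rational numbers $0<\alpha<1$ and $0<\beta\le1$. Let $K=\lfloor n^\alpha\rfloor$, and let $p=p(n)\le1/4$ be computable in time $n^{O(1)}$, with $np=\Theta(n^\beta)$.*

(a) *If $2\alpha<\beta$, the greedy algorithm is optimal on $H_p$ with probability $1-o(1)$, uniformly in $H$.*

(b) *If $2\alpha>\beta$, put $\omega=\min\{\alpha,2\alpha-\beta\}$. The smoothed problem can be solved in time $\exp(O(n^\omega L^6))$. It cannot be solved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, it cannot be solved in time $\exp(n^\omega/L^{C_0+1})$.*

*Proof.* Part (a) follows from Theorem 1. In (b) we have $D=\Theta(n^\omega)$, and Theorem 2 gives the upper bound.

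For the lower bounds, take a formula with $N$ clauses and construct its multigraph, with $m$ edges. Choose $n=\Theta((N\ln^{C_0}N)^{1/\omega})$ large enough that $m\le cD$ and $K\le n/100$. By Theorem 3, satisfiability can be decided with bounded error in time $T+N^{O(1)}$. This is polynomial in $N$ if $T$ is polynomial in $n$. It is $e^{O(N/\ln N)}$ if $T=\exp(n^\omega/L^{C_0+1})$. ∎

Under the hypothesis, the problem thus has three regimes on the scale of powers of $n$. For $K$ below $\sqrt{np}$, the greedy algorithm solves it. For $K$ between $\sqrt{np}$ and $np$, the perturbation lowers the exponent from $K$ to $K^2/(np)$. For $K$ above $np$, exhaustive search has the best possible exponent up to a power of $\ln n$.
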